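# Locked, Not Lost: In a Linear Network, Synaptic Drift Can Make Recall Lattice-Hard Until a Few Associations Are Relearned

Claude

*Autonomous unpublished manuscript*

## Abstract

Relearning part of a forgotten set of associations can bring back the rest. Stone and Jupp proved that linear networks show this "free-lunch learning" when forgetting is caused by synaptic drift. If the other associations were still stored, why was a teacher needed? We give an answer for a linear unit that stores $N$ associations and then undergoes isotropic Gaussian drift. The inputs are Gaussian with arbitrary covariance, the targets are discrete Gaussian integers of spread at least $\sqrt N$, and all parameters are polynomially bounded. Our lower bounds assume the hardness of continuous learning with errors, which follows from the quantum hardness of worst-case lattice problems. We prove that, while the remaining drift error is polynomially large and spread over polynomially many directions, no efficient procedure recalls more than a vanishing fraction of the nonrelearned associations or has asymptotically smaller squared error than a linear rule. In particular, if the input variance is sufficiently concentrated in $k=N^{\gamma}$ directions, with $0<\gamma<1$, drift can produce a sharp threshold. The drifted weights still determine every target. Efficient recall fails after $k-N^{\delta}$ associations, fixed in advance, are retaught, for any $0<\delta\le\gamma$. Ordinary relearning of $k+2$ associations restores all $N$.

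## Author Summary

A memory may fail because it has been erased, or because it cannot be reached. We show that random changes in synaptic strength can put a simple network into the second state in a strong sense. Every stored answer is still present, but extracting the answers would break a standard assumption of cryptography. Relearning a small fraction of the answers, by the simplest learning rule, makes all of them accessible again. The result concerns networks with a large repertoire of possible answers and a few dominant input features.

## Introduction

Psychologists distinguish memories that are *available* in storage from those that are *accessible* to recall [1]. One sign of the difference is that relearning some forgotten associations improves performance on others. This free-lunch learning (FLL) has been reported in networks [2] and in people [3]. Related recovery effects are now used to test whether language models have really lost information [4–6].

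Stone and Jupp analysed FLL in a linear unit. They proved that it occurs when the weights drift isotropically [7], and that its sign is reversed when the weights decay towards zero [8]. Their motivating example is a forgotten language in which a few relearned words revive others.

Those theorems leave two features of the example unexplained. First, with isotropic inputs, relearning $n_2$ associations in a unit with $n$ weights removes only a fraction $n_2/n$ of the expected drift error, so a few words achieve little. Second, the theorems compare two states of one readout. They do not exclude a better readout, or an internal repair process, that recovers the memory with no teacher.

The second point poses a dilemma. A few words carry little information. If they restore a large vocabulary of independent associations, then nearly all of that vocabulary must already have been stored, and the teacher seems dispensable. We show that the teacher can be dispensable as a source of information and still be indispensable computationally.

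We use the continuous learning with errors (CLWE) problem of Bruna, Regev, Song and Tang [9], a relative of Regev's learning with errors problem [10,11]. CLWE has been used to plant undetectable backdoors in networks [12]. The closest mathematical precedents known to us are the use of lattice problems to study decoding in noisy Gaussian linear channels [13], and statistical-query lower bounds for linear regression with oblivious contamination [14]. In our setting nothing is planted, and the difficulty is created by ordinary drift. We determine how much relearning removes it, and we identify the asymptotically best efficient performance while it lasts. We know of no earlier result showing that relearning is necessary for the efficient recall of a fully stored memory in this model.

### The Network and the Protocol

The protocol is that of [7,8]. A unit with weight vector $w\in\mathbb R^n$ responds to an input $x$ with $w\cdot x$. There are $N$ associations $(x_i,d_i)$, divided in advance into subsets $A_1$ and $A_2$ of sizes $n_1\ge1$ and $n_2\ge0$.

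The inputs are independent $\mathcal N(0,\Lambda)$ vectors. We choose coordinates in which $\Lambda$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_n$. The targets are independent of each other and of the inputs. They are integers, which may be regarded as labels of words, with

$$\mathbb P(d_i=j)\propto e^{-j^2/(2Q^2)},\qquad j\in\mathbb Z .$$

An association is *recalled* if the integer nearest to the response is its target.

Let $X$ be the matrix with rows $x_i^T$ and let $d$ be the vector of targets. Their parts belonging to $A_1$ and $A_2$ are $X_1,d^{(1)}$ and $X_2,d^{(2)}$. Let $P_2$ be the orthogonal projection onto the row space of $X_2$, and let $X^+$ denote the pseudoinverse. The weights after learning, forgetting and relearning are

$$w_0=X^+d,\qquad w_1=w_0+v,\qquad w_2=w_1-X_2^+(X_2w_1-d^{(2)})=w_0+(I-P_2)v. \tag{1}$$

Here the drift $v\sim\mathcal N(0,\sigma^2I)$ is independent of the associations, and $w_2$ is the limit of the delta rule on $A_2$. The errors on $A_1$ before and after relearning are $E_{\rm pre}=\|X_1w_1-d^{(1)}\|^2$ and $E_{\rm post}=\|X_1w_2-d^{(1)}\|^2$.

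Limits are taken as $N\to\infty$, and all parameters may depend on $N$. Throughout, we assume that for some constant $C$,

$$N\le n\le N^C,\qquad \sqrt N\le Q\le N^C,\qquad N^{-C}\le\sigma^2,\lambda_j\le N^C. \tag{2}$$

The results are expressed through

$$T(m)=\sigma^2\sum_{j>m}\lambda_j ,$$

the expected drift error per association outside the $m$ strongest input directions. In particular, $\mathbb E[E_{\rm pre}]/n_1=T(0)$.

### Efficient Procedures

A *procedure* receives all the inputs $X$, the drifted weights $w_1$ and the retaught targets $d^{(2)}$. It returns estimates $\hat d_i$ of the other targets, and it may depend on all the parameters. It is *efficient* if it is computed by randomized circuits of size polynomial in $N$, with real numbers given to polynomially many bits. This includes every readout, plasticity rule or rehearsal process that can be simulated in polynomial time.

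A quantity is *negligible* if it is eventually smaller than every inverse polynomial. Two distributions are *indistinguishable* if every efficient test accepts them with probabilities that differ negligibly.

**CLWE assumption.** Fix any $c>0$ and put $\beta=\ell^{-c}$. Let $s$ be uniform on the sphere of radius $\sqrt\ell$ in $\mathbb R^\ell$. Consider polynomially many pairs

$$(a_i,b_i),\qquad b_i=a_i\cdot s+e_i \bmod 1, \tag{3}$$

with independent $a_i\sim\mathcal N(0,I_\ell)$ and $e_i\sim\mathcal N(0,\beta^2)$. For circuits of size polynomial in $\ell$, these are indistinguishable from pairs in which the $b_i$ are independent and uniform on $[0,1)$.

The main theorem of [9] gives a polynomial-time quantum reduction to this problem from that of approximating, within a polynomial factor, the length of the shortest vector in an arbitrary $\ell$-dimensional lattice. It requires a frequency parameter of at least $2\sqrt\ell$ and a polynomially bounded ratio of frequency to noise. In the normalization of [9], our frequency is $\sqrt{2\pi\ell}$ and our noise is $\sqrt{2\pi}\,\beta$.

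## Results

Theorems 1 and 2 give conditions under which relearning restores the memory and under which the memory is still stored. They need no computational assumption. Theorems 3 and 4, which are the main results, limit what efficient procedures can do. Proofs are in the Methods section.

### Theorem 1

*Let $0\le m\le n_2-2$ and put $\mu=\dfrac{n_2-1}{n_2-m-1}\,T(m)$. Then $\mathbb E[E_{\rm post}]/n_1\le\mu$. After relearning $A_2$, all $N$ associations are recalled with probability at least $1-16\mu\log N-2/N$.*

The bound on the mean is the randomized range-finder estimate of Halko, Martinsson and Tropp [15], read as a statement about relearning.

### Theorem 2

*(a) Suppose that $T(m)\log N\to0$ for some $m=o(N/\log N)$. Then there is a procedure, not required to be efficient, that recovers all $N$ targets from $X$ and $w_1$ alone with probability tending to 1.*

*(b) Suppose that $T(N)\to\infty$. Then every procedure recalls a given association with probability tending to 0, even if all the others are retaught.*

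Thus, when Theorem 1 shows that $o(N/\log N)$ retaught associations restore the memory, they supply no information that the weights did not already hold.

### Theorem 3

Put

$$K=\sigma^2X_1(I-P_2)X_1^T,\qquad S=(K^{-1}+Q^{-2}I)^{-1},\qquad L=\mathbb E[\operatorname{tr}S]/n_1 .$$

*Make the CLWE assumption. Suppose that, for some fixed $\varepsilon\in(0,1)$,*

$$T\big(n_2+\lceil N^\varepsilon\rceil\big)\ge N^\varepsilon. \tag{4}$$

*Then every efficient procedure satisfies, uniformly over $i\in A_1$,*

*(a) $\mathbb P(\hat d_i=d_i)\le N^{-\varepsilon/3}$ for all large $N$, and*

*(b) $\mathbb E(\hat d_i-d_i)^2\ge(1-o(1))L$.*

*The linear estimate $Q^2(Q^2I+K)^{-1}X_1w_2$ attains the bound in (b). If also $NT(0)=o(Q^2)$, then $L=(1-o(1))\,\mathbb E[E_{\rm post}]/n_1$, so the delta rule itself attains it.*

The case $n_2=0$ is included, and there is no restriction on $\Lambda$ beyond (2) and (4).

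### Theorem 4

A teacher might do better by choosing the associations carefully, or by giving another kind of reminder. The next theorem covers all efficiently computed reminders.

*Make the CLWE assumption. Fix $\varepsilon\in(0,1)$, and suppose that*

$$N^\varepsilon\le k=o(N/\log N),\qquad \sigma^2\lambda_k\ge N^\varepsilon,\qquad Q\ge N^{1/2+\varepsilon}.$$

*Let an efficient teacher compute, from $X$, $d$ and $w_1$, a message of at most $(\varepsilon/10)\,k\log_2N$ bits. For every efficient learner that receives $X$, $w_1$ and the message, the fraction of the $N$ targets recalled tends to 0 in probability.*

### Corollary 1

*Fix $\delta\in(0,1)$. Suppose that $N^\delta\le k=o(N/\log N)$, that $\sigma^2\lambda_k\ge1$, and that $T(k)=o(1/(k\log N))$.*

1. *All the targets can be recovered from $X$ and $w_1$, with probability tending to 1, if computation is unrestricted.*
2. *If $n_2\le k-N^\delta$ then, under the CLWE assumption, every efficient procedure recalls a vanishing expected fraction of $A_1$.*
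3. *If $n_2\ge k+2$, the delta rule restores all $N$ associations with probability tending to 1.*

These hypotheses allow $T(0)\gg Q^2$, so that the error before relearning far exceeds the variance of the targets. The $k+2$ retaught targets take $O(k\log N)$ bits. When Theorem 4 also applies, no efficiently computed reminder can be shorter by more than a constant factor.

### Corollary 2

Power-law covariance spectra have been measured in visual cortex [16]. For such spectra the theorems determine the exponent of the number of associations that must be relearned.

*Let $\lambda_j=j^{-\alpha}$ with fixed $\alpha>1$, and let $n\ge2N$. Put $n_*=\sigma^{2/(\alpha-1)}$, and suppose that $n_*=N^\gamma$ for some fixed $\gamma>0$.*

*If $\gamma<1$, then conclusion 1 of Corollary 1 holds. For every fixed $\delta\in(0,\gamma)$, conclusion 2 holds for $n_2\le n_*N^{-\delta}$, and conclusion 3 holds for $n_2\ge n_*N^{\delta}$.*

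*If $\gamma>1$, the memory is erased in the sense of Theorem 2(b).*

If the weights diffuse, then $\sigma^2$ is proportional to the elapsed time $t$. The number of associations needed then grows as $t^{1/(\alpha-1)}$, up to subpolynomial factors, until it reaches $N$.

### The Geometry of Recovery

Suppose that $k$ input directions are strong and the rest are very weak. After drift, the responses are

$$w_1\cdot x_i=d_i+\sum_{j\le k}x_{ij}v_j+\text{a small error}.$$

Since $d_i$ is an integer, each response gives a noisy linear equation for $v_1,\dots,v_k$, but only modulo 1. When $N$ is much larger than $k$, these equations determine the $k$ unknowns accurately. Solving them is a CLWE problem.

Reteaching $d_i$ removes the words "modulo 1" from the $i$th equation. Each retaught association therefore eliminates one unknown, and the problem stays hard while many unknowns remain. Once there are slightly more than $k$ ordinary equations, the delta rule solves them, and every response is corrected together.

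## Discussion

In this model, a memory can be available but inaccessible to every efficient process, even one that can inspect every synapse. Partial relearning then does something that internal repair cannot replace. Failure to extract stored facts from a network's weights is therefore not sufficient evidence that they have been erased.

The results also refine the comparison of drift and decay in [8]. Pure decay, $w_1=rw_0$ with $r>0$, defeats the delta rule but hides nothing, because one retaught nonzero target reveals $r$. Drift cooperates with the delta rule, but it can make a teacher necessary. If $w_1=rw_0+v$ with $r$ known, division by $r$ returns us to our model with $\sigma/r$ in place of $\sigma$.

Several restrictions remain.

- Theorems 3 and 4 are conditional. The procedure in Theorem 2(a) minimizes an efficiently computable score over strings of polynomial length, so an unconditional version of Corollary 1 would imply $\mathrm P\ne\mathrm{NP}$.
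- The unit is linear and its targets take many values. We make no claim for binary targets. With few target values, regressing the responses on the strong inputs can estimate the drift without a teacher.
- The theorems do not settle efficient recall when the remaining error lies between order $1/\log N$ and a small power of $N$.
- The thresholds in the corollaries concern a subset $A_2$ fixed in advance. For a subset chosen by a teacher we have only the bound of Theorem 4.

## Methods

We first prove Theorems 1 and 2. For Theorem 3 we embed a CLWE instance in the drift. For Theorem 4 we embed CLWE instances in the inputs.

Replacing $x$ by $\sigma x$ and $w$ by $w/\sigma$, we take $\sigma=1$. This preserves (2), with a different constant. As in [9], we describe reductions in exact arithmetic. On the events used below, the matrices that the reductions invert have polynomially bounded condition numbers, so polynomially many bits suffice.

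### Preliminaries

Write $X=G\Lambda^{1/2}$, where $G$ is an $N\times n$ standard Gaussian matrix with parts $G_1,G_2$. Let $\phi_V$ be the $\mathcal N(0,V)$ density. We use three standard facts.

First, Poisson summation gives, for $\rho^2\ge N/4$ and $p\le N$, uniformly in $x\in\mathbb R^p$,

$$\sum_{j\in\mathbb Z^p}\phi_{\rho^2I}(x+j)=1+O(e^{-N}). \tag{5}$$

It also gives $\operatorname{var}(d_i)=(1+o(1))Q^2$.

Second, a standard Gaussian matrix with at most $p$ rows and at most $p$ columns has operator norm at most $3\sqrt p$, except with probability at most $e^{-p/2}$.

Third, the smallest singular value of $G$ satisfies

$$\mathbb P\big(s_{\min}(G)\le t\big)\le N^{3/2}t. \tag{6}$$

Indeed, $\operatorname{tr}(GG^T)^{-1}$ is the sum of the inverse squared distances from each row to the span of the others. If $s_{\min}(G)\le t$, one of these distances is at most $t\sqrt N$. Each has a $\chi$ distribution with at least one degree of freedom, and a union bound gives (6).

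Let $P$ project onto the row space of $X$, and put

$$y=X_1w_2=d^{(1)}+u,\qquad u=X_1(I-P_2)v .$$

Given $X$, we have $u\sim\mathcal N(0,K)$. Since $(P-P_2)v=X^+\binom u0$,

$$w_1=X^+\binom{y}{d^{(2)}}+(I-P+P_2)v. \tag{7}$$

Given $X$, the last term is independent of $(d,u)$. Thus a procedure's data amount to $(X,d^{(2)},y)$ and independent noise.

Finally, $K=G_1MG_1^T$, where $M=\Lambda^{1/2}(I-P_2)\Lambda^{1/2}$ is independent of $G_1$. Since $P_2$ has rank $n_2$,

$$T(n_2)\le\operatorname{tr}M\le T(0). \tag{8}$$

### Proof of Theorem 1

For $i\in A_1$, the mean squared error is $\mathbb E\|(I-P_2)x_i\|^2$. Let $G'$ consist of the first $m$ columns of $G_2$, and let $g'$ consist of the first $m$ coordinates of $\Lambda^{-1/2}x_i$. Put $c=G'(G'^TG')^{-1}g'$.

The first $m$ coordinates of $x_i-X_2^Tc$ vanish. The remaining coordinates of the inputs are independent of $c$. The formula for the mean of an inverse Wishart matrix gives $\mathbb E\|c\|^2=m/(n_2-m-1)$. Hence

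$$\mathbb E\|(I-P_2)x_i\|^2\le\mathbb E\|x_i-X_2^Tc\|^2=T(m)\big(1+\mathbb E\|c\|^2\big)=\mu .$$

Given $X_2$ and $v$, the errors on $A_1$ are centred Gaussian variables with a common variance, whose mean is at most $\mu$. By Markov's inequality, this variance exceeds $1/(16\log N)$ with probability at most $16\mu\log N$. Otherwise each error reaches $1/2$ in absolute value with probability at most $2N^{-2}$. The errors on $A_2$ are zero, so a union bound completes the proof. ∎

### Proof of Theorem 2

**(a)** Divide the associations into three blocks, each of size at least $\lfloor N/3\rfloor$. Let $X_2$ and $d^{(2)}$ refer to $p=2m+2$ associations in the first block. The procedure is not given $d^{(2)}$, and will search for it.

For each $c\in\mathbb Z^p$ with $\|c\|_\infty\le QN$, form

$$w(c)=w_1-X_2^+(X_2w_1-c),\qquad \operatorname{score}(c)=\sum_{i\in\text{block 2}}\operatorname{dist}(w(c)\cdot x_i,\mathbb Z)^2 .$$

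Choose a minimizer $\hat c$, breaking ties in a fixed order, and round the responses of $w(\hat c)$ on block 3. There are $e^{o(N)}$ candidates, and $d^{(2)}$ is one of them with probability tending to 1.

Condition on $X_2$, $v$ and $d$. The vector

$$t(c)=w(c)-w_0=(I-P_2)v+X_2^+(c-d^{(2)})$$

is then fixed. The errors $t(c)\cdot x_i$ on blocks 2 and 3 are independent $\mathcal N(0,s(c)^2)$ variables, where $s(c)^2=t(c)^T\Lambda t(c)$.

Choose $\theta\le1$ with $T(m)=o(\theta)$ and $\theta\log N\to0$. By Theorem 1, the score of $d^{(2)}$ has unconditional mean at most $2NT(m)$. It is therefore $o(N\theta)$ in probability.

Now suppose that $s(c)^2\ge\theta$. The density of a $\mathcal N(0,s^2)$ variable reduced modulo 1 is at most $1+1/(s\sqrt{2\pi})$. So each response lies within $\sqrt\theta/20$ of an integer with probability less than $1/4$. By Hoeffding's inequality,

$$\operatorname{score}(c)\ge\lfloor N/3\rfloor\,\theta/800$$

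except with probability $e^{-\lfloor N/3\rfloor/8}$. A union bound over the candidates shows that $s(\hat c)^2<\theta$ with probability tending to 1.

The scores do not depend on the inputs in block 3. Given $s(\hat c)^2<\theta$, the probability of any mistake on that block is therefore at most $2Ne^{-1/(8\theta)}\to0$. Repeat with the roles of the blocks permuted.

**(b)** Here $n_1=1$, so $K$ and $S$ are scalars. Completing the square gives

$$\phi_{Q^2}(j)\,\phi_K(y-j)\le(2\pi S)^{-1/2}\,\phi_{Q^2+K}(y)\qquad\text{for all }j .$$

By (5) and (7), the probability of recall given $X$ is at most $(1+o(1))(2\pi S)^{-1/2}$. By (8),

$$\mathbb Ee^{-K}=\mathbb E\det(I+2M)^{-1/2}\le(1+2T(N))^{-1/2}\to0 .$$

Thus $K\to\infty$ in probability. Since $Q\to\infty$, so does $S$. ∎

### Proof of Theorem 3

Call the protocol (1) the *integer experiment*. Define the *continuous experiment* in the same way, except that $d^{(1)}\sim\mathcal N(0,Q^2I)$. In the continuous experiment, (7) shows that the distribution of $d^{(1)}$ given the procedure's data is

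$$\mathcal N\big(Q^2(Q^2I+K)^{-1}y,\ S\big). \tag{9}$$

We construct an efficient map that turns CLWE samples into the integer experiment and uniform samples into the continuous experiment. The map also produces an approximation to the hidden targets, against which a procedure can be tested.

**Step 1: parameters.** Since $\sum_{k=2}^n1/k\le\log n$, condition (4) gives an integer $k>N^\varepsilon$ such that $m=n_2+k\le n$ and

$$k\lambda_m\ge N^\varepsilon/\log n. \tag{10}$$

Put $\ell=\lfloor N^{\varepsilon/4}\rfloor$ and $\tau^2=4\ell/k$. Polynomials in $\ell$ and polynomials in $N$ define the same notion of efficiency. For large $N$, (10) gives $\tau^2\le\lambda_m/4$.

Fix $c_1$ so large that $(QN)^2N^{3/2-c_1}\to0$. Then fix $c$ so large that $\beta=\ell^{-c}$ satisfies $4\beta^2\le\min(1,\lambda_nN^{-2c_1})$.

**Step 2: a Gaussian secret.** Start with $n_1$ pairs $(a_i,b_i)$, which either follow (3) or have uniform $b_i$. Draw $R^2\sim\tau^2\chi^2_k$. Except with negligible probability, $R^2\ge\ell$.

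Append $k-\ell$ independent standard Gaussian coordinates to each $a_i$. Add to $b_i$, modulo 1, the first appended coordinate multiplied by $\sqrt{R^2-\ell}$. Then apply one uniformly random orthogonal transformation to all the extended vectors. Let $F$ be the $n_1\times k$ matrix with the resulting rows $f_i^T$.

In the uniform case, $b$ remains uniform and independent of $F$. In the CLWE case, the new secret has length $R$ and uniform direction, and is independent of $F$. It is thus $\mathcal N(0,\tau^2I)$. Up to negligible error, $F$ is therefore standard Gaussian and

$$b=\xi\bmod1,\qquad \xi\mid F\sim\mathcal N(0,S_0),\qquad S_0=\tau^2FF^T+\beta^2I. \tag{11}$$

In the uniform case we introduce, for the analysis only, a vector $\xi$ with the same conditional distribution, independent of everything else given $F$.

**Step 3: the inputs.** Draw $G_2$ and $d^{(2)}$ as in the protocol. The subspace

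$$\{t\in\mathbb R^n:\ G_2t=0,\ t_j=0\text{ for }j>m\}$$

almost surely has dimension $k$. Let the columns of $U$ be an orthonormal basis for it. Put

$$G_1=FU^T+G''(I-UU^T),$$

where $G''$ is a fresh standard Gaussian matrix. Then $G$ is standard Gaussian and $G_1U=F$. Set $X=G\Lambda^{1/2}$.

The matrix $W=\Lambda^{-1/2}U$ satisfies $X_2W=0$, $X_1W=F$ and $\|W\|^2\le1/\lambda_m$. Hence $\lambda_mWW^T\preceq I-P_2$, and so

$$K\succeq\lambda_mFF^T. \tag{12}$$

Also $K^{-1}$ is a principal submatrix of $(XX^T)^{-1}$, so $K\succeq\lambda_ns_{\min}(G)^2I$.

Let $\mathcal G$ be the event that $\|F\|^2\le9\max(N,k)$ and $s_{\min}(G)\ge N^{-c_1}$. It fails with probability $O(N^{3/2-c_1})$, and in that case the reduction stops. On $\mathcal G$, for large $N$,

$$2S_0\preceq K,\qquad S_0\preceq\tfrac12Q^2I. \tag{13}$$

The first inequality follows by averaging the two lower bounds on $K$. The second follows from $\tau^2\|F\|^2\le36\ell\max(N/k,1)=o(N)$ and $Q^2\ge N$.

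**Step 4: the targets.** This step adapts Peikert's convolution method for sampling discrete Gaussians [17]. Put $V=Q^2I-S_0$. Draw $h\sim\mathcal N(0,V-Q^2I/4)$. Then draw $z$ from the set $b+\mathbb Z^{n_1}$ with probability proportional to $\phi_{Q^2I/4}(z-h)$. This can be done one coordinate at a time.

Define $d^{(1)}=z-\xi$. The reduction knows $z$, but it does not know $\xi$ or $d^{(1)}$.

Apply (5) to the normalizing constant in the choice of $z$, and integrate out $h$. Given $X$, the pair $(z,d^{(1)})$ then has density

$$\big(1+O(e^{-N})\big)\,\phi_V(z)\,\phi_{S_0}(z-d^{(1)}). \tag{14}$$

In the CLWE case, $d^{(1)}\in\mathbb Z^{n_1}$, and (14) is a density with respect to Lebesgue measure in $z$ and counting measure in $d^{(1)}$. In the uniform case, it is a density with respect to Lebesgue measure in both variables.

Since $V+S_0=Q^2I$, completing the square gives

$$\phi_V(z)\,\phi_{S_0}(z-d^{(1)})=\phi_{Q^2I}(d^{(1)})\;\phi_{VS_0/Q^2}\big(z-Q^{-2}Vd^{(1)}\big).$$

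Up to negligible error, $d^{(1)}$ thus has the target distribution of the integer experiment in the CLWE case, and that of the continuous experiment in the uniform case. In both cases, given $X$ and $d^{(1)}$,

$$Q^2V^{-1}z\sim\mathcal N(d^{(1)},K_0),\qquad K_0=Q^2V^{-1}S_0\preceq2S_0\preceq K,$$

where the inequalities follow from (13).

**Step 5: the weights.** Obtain $y$ by adding independent $\mathcal N(0,K-K_0)$ noise to $Q^2V^{-1}z$. Form $w_1$ from (7), using a fresh Gaussian vector in the last term.

The joint distribution of $(X,d,w_1)$ is now within total variation distance $O(N^{3/2-c_1})$ of the integer experiment in the CLWE case, and of the continuous experiment in the uniform case. Run the procedure on $(X,w_1,d^{(2)})$. The difference $\hat d_i-z_i$ is efficiently computable from the samples, so its distributions in the two cases are indistinguishable.

**Step 6: the lower bounds.** Except with negligible probability, $k/2\le\|f_i\|^2\le2k$. By (11), $\mathbb E\xi_i^2\le5\ell$, and $|\xi_i|\le\rho:=\sqrt\ell\log N$ except with negligible probability.

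Put $\kappa=\min\{\lambda_m,\ Q^2/(9\max(N,k))\}$. On $\mathcal G$, the matrix $\kappa FF^T$ is bounded above by both $K$ and $Q^2I$. We have $S=\psi(K)$, where $\psi(x)=xQ^2/(x+Q^2)$. This function is operator monotone, and $\psi(x)\ge x/2$ on $[0,Q^2]$. Hence $S\succeq\kappa FF^T/2$. By (10) and $Q^2\ge N$, on $\mathcal G\cap\{\|f_i\|^2\ge k/2\}$,

$$S_{ii}\ge\frac{\kappa k}4\ge\frac{N^\varepsilon}{36\log n}. \tag{15}$$

For (a), use the test $|\hat d_i-z_i|\le\rho$. When $|\xi_i|\le\rho$, exact recall implies acceptance, and acceptance implies $|\hat d_i-d_i|\le2\rho$. By indistinguishability, (9) and (15),

$$\mathbb P_{\rm int}(\hat d_i=d_i)\le\mathbb P_{\rm cont}(|\hat d_i-d_i|\le2\rho)+o(N^{-1})=O\big(N^{-3\varepsilon/8}\log^{3/2}N\big).$$

This proves (a).

For (b), put $q(x)=\min(|x|,QN)$. This function is 1-Lipschitz and polynomially bounded. A test that accepts with probability $q(\hat d_i-z_i)^2/(QN)^2$ shows that the means of $q(\hat d_i-z_i)^2$ in the two cases differ by $o(1)$. By the choice of $c_1$, the total variation errors in Step 5 also contribute $o(1)$ to means of $q^2$. Applying Minkowski's inequality once in each case gives

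$$\big(\mathbb E_{\rm int}(\hat d_i-d_i)^2\big)^{1/2}\ge\big(\mathbb E_{\rm cont}\,q(\hat d_i-d_i)^2\big)^{1/2}-2\sqrt{5\ell}-o(1).$$

Under the Gaussian distribution (9), an even loss that is nondecreasing in the absolute error is minimized by the mean. Since $S_{ii}\le Q^2$, truncation at $QN$ has negligible effect. The expectation on the right is therefore at least $\mathbb ES_{ii}-o(1)$. By exchangeability $\mathbb ES_{ii}=L$, and (15) gives $L/\ell\to\infty$. This proves (b).

Both bounds are uniform in $i$, because the circuit may be given the worst index.

**Step 7: attainment.** Put $B=Q^2(Q^2I+K)^{-1}$. In the integer experiment, the expected squared error of $By$ given $X$ is

$$\operatorname{tr}\big[\operatorname{var}(d_i)(I-B)^2+B^2K\big]=(1+o(1))\operatorname{tr}S .$$

For the delta rule, $\mathbb E[E_{\rm post}]=\mathbb E\operatorname{tr}K=n_1\mathbb E\operatorname{tr}M$. We have $0\preceq K-S\preceq K^2/Q^2$. By (8),

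$$\frac{\mathbb E[\operatorname{tr}K^2\mid X_2]}{n_1}=(\operatorname{tr}M)^2+(n_1+1)\operatorname{tr}M^2\le(N+2)\,T(0)\operatorname{tr}M .$$

Hence

$$1-\frac{(N+2)T(0)}{Q^2}\le\frac{L}{\mathbb E[E_{\rm post}]/n_1}\le1,$$

which gives the last assertion. ∎

### Proof of Theorem 4

We replace the inputs by indistinguishable ones for which the memory really is lost. This follows the lossy-matrix strategy of [18]. The rejection sampling and the use of several hidden directions in Step 1 come from [9].

Put $\ell=H=\lfloor N^{\varepsilon/4}\rfloor$ and $J=\lfloor k/2\rfloor$. Let $\beta$ be a sufficiently small inverse power of $\ell$, specified below. Fix $\eta\in(0,1)$. Call it a *success* if the learner recalls at least $\eta N$ targets. We show that the probability of success tends to 0.

**Step 1: modified inputs.** Let $g\sim\mathcal N(0,1)$ and $e\sim\mathcal N(0,\beta^2)$ be independent. Condition on $\sqrt\ell g+e$ lying within $\beta$ of an integer, and call that integer $D$. The conditioning event has probability $(2+o(1))\beta$, so the conditional distribution $\nu$ of $g$ can be sampled efficiently. Under this conditioning, $\max_j\mathbb P(D=j)=O(\ell^{-1/2})$. Also $|\sqrt\ell g-D|\le2\beta\log N$ except with negligible probability.

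From the pairs (3), retain those with $b_i$ within $\beta$ of 0 modulo 1. The retained $a_i$ have distribution $\nu$ along $s$, and are independently standard Gaussian orthogonal to $s$. In the uniform case they are standard Gaussian in all directions. These two kinds of samples are therefore indistinguishable.

Choose uniformly random orthonormal vectors $o_1,\dots,o_J$ in the span of the first $k$ coordinates. Let $\mathcal D_p$ be the distribution of $G$ in which each row has independent $\nu$-distributed coordinates along $o_1,\dots,o_p$, and is standard Gaussian on their orthogonal complement. Thus $\mathcal D_0$ is the original distribution.

To compare $\mathcal D_{p-1}$ with $\mathcal D_p$, sample $o_1,\dots,o_{p-1}$ and their coordinates directly. Place $N$ retained samples in a uniformly random $\ell$-frame orthogonal to these vectors, within the first $k$ coordinates. This is possible because $k-J\ge\ell$. Fill the remaining directions with fresh Gaussians. The result is $\mathcal D_p$ in the CLWE case and $\mathcal D_{p-1}$ in the uniform case. Summing over $p$ shows that $\mathcal D_0$ and $\mathcal D_J$ are indistinguishable.

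Let $\mathcal G'$ be the event that $s_{\min}(G)\ge N^{-2}$ and that the first $k$ columns of $G$ form a matrix of norm at most $3\sqrt N$. Under $\mathcal D_0$ it has probability $1-o(1)$. Given $G$, a test can check $\mathcal G'$, draw $d$ and $v$, run the teacher and the learner, and check for success. It is therefore enough to bound the probability of success together with $\mathcal G'$ under $\mathcal D_J$.

**Step 2: changes that leave the weights fixed.** Under $\mathcal D_J$, each vector $\sqrt\ell\,Go_p$ is close to an integer vector $D_p$, whose entries are the integers $D$ of Step 1. For $c\in\{1,\dots,H\}^J$, put

$$D(c)=\sum_pc_pD_p,\qquad t(c)=\sqrt\ell\,\Lambda^{-1/2}\sum_pc_po_p .$$

Choose $\beta$ so small that, except with negligible probability,

$$\|D(c)-Xt(c)\|\le\min\big(1,\lambda_n^{1/2}N^{-2}\big)\qquad\text{for all }c. \tag{16}$$

On $\mathcal G'$, this gives

$$\|D(c)\|\le3H\sqrt{N\ell J}+1,\qquad \|X^+D(c)\|\le H\sqrt{\ell J/\lambda_k}+1 .$$

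Since $\ell H^2\le N^{3\varepsilon/4}$, the hypotheses on $Q$ and $\lambda_k$ imply, uniformly in $c$,

$$\frac{\|D(c)\|^2}{2Q^2}+\frac{\|X^+D(c)\|^2}{2}=o(J). \tag{17}$$

Put $r=\lceil2/\eta\rceil$. For $c\ne c'$, the coordinates of $D(c)-D(c')$ are independent, and each is zero with probability $O(\ell^{-1/2})$. There are at most $H^{2J}=e^{o(N)}$ such pairs. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,

$$D(c)\text{ and }D(c')\text{ agree in at most }N/r^2\text{ coordinates, for all }c\ne c'. \tag{18}$$

**Step 3: counting.** Fix $G$ and the $D_p$ so that $\mathcal G'$, (16) and (18) hold. Fix also the learner's random choices. As the message varies, the learner produces a list, depending only on $w_1$, of at most $2N^{\varepsilon k/10}$ vectors. Let $\mathcal E$ be the event that $d$ agrees with some vector in this list in at least $\eta N$ coordinates. Success implies $\mathcal E$.

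Let $\mathbb P$ be the distribution of $(d,v)$. Let $\mathbb P'$ be the distribution of

$$\big(d+D(c),\ v-X^+D(c)\big),$$

where $c$ is uniform and independent of $(d,v)$. This change leaves $w_1=X^+d+v$ unaltered.

Given $(d,v)$, a fixed vector agrees with $d+D(c)$ in $\eta N$ coordinates for fewer than $r$ values of $c$. Otherwise, by (18), the union of $r$ agreement sets would have size at least $r\eta N-\binom r2N/r^2>N$. Hence

$$\mathbb P'(\mathcal E)\le2rN^{\varepsilon k/10}H^{-J}=\exp\big\{-(\varepsilon/40-o(1))\,k\log N\big\}.$$

For fixed $c$, the Kullback–Leibler divergence from $\mathbb P$ to the shifted distribution is the left side of (17). For the targets this holds because $D(c)$ is an integer vector and $\mathbb Ed=0$. By convexity, $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=o(J)$. The data-processing inequality applied to $\mathcal E$ now gives

$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log2}{\log\big(1/\mathbb P'(\mathcal E)\big)}\to0 . \qquad ∎$$

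### Proofs of the Corollaries

For Corollary 1, conclusion 1 is Theorem 2(a) with $m=k$. If $n_2\le k-N^\delta$, then

$$T\big(n_2+\lceil N^{\delta/2}\rceil\big)\ge N^\delta-\lceil N^{\delta/2}\rceil,$$

so Theorem 3 applies with $\varepsilon=\delta/2$. If $n_2\ge k+2$, then Theorem 1 with $m=k$ has $\mu\le(k+1)T(k)=o(1/\log N)$.

For Corollary 2, comparison with an integral shows that $T(m)$ lies between constant multiples of $(n_*/m)^{\alpha-1}$ for $1\le m\le N$. Suppose that $\gamma<1$. Theorem 2(a) applies with $m=\lceil N^{(1+\gamma)/2}\rceil$. If $n_2\le N^{\gamma-\delta}$, Theorem 3 applies with any positive $\varepsilon<\min\{\gamma-\delta,\ \delta(\alpha-1)\}$. If $n_2\ge N^{\gamma+\delta}$, Theorem 1 with $m=\lfloor n_2/2\rfloor$ has $\mu=O(N^{-\delta(\alpha-1)})$. Finally, if $\gamma>1$ then $T(N)\to\infty$, and Theorem 2(b) applies. ∎
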